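# Fully Dynamic Linear-Sized Spectral Sparsifiers in Polylogarithmic Worst-Case Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allen-Zhu, Liao and Orecchia [ALO15] constructed linear-sized spectral sparsifiers in almost-quadratic time, and later work made the running time nearly linear. We show that a sparsifier with the optimal $O(n/\varepsilon^2)$ edges can be constructed in nearly-linear time and then *maintained* under edge insertions and deletions. The worst-case update time is polynomial in $\log n$ and $1/\varepsilon$ for polynomially bounded weights, and the adversary may be adaptive. Earlier $(1+\varepsilon)$-approximate algorithms with polylogarithmic update time lose logarithmic factors in the size and have amortized time bounds.

Our main tool repairs an arbitrary sparsifier near the deleted edges, with only a constant-factor loss in accuracy. The repair solves a strongly monotone variational inequality, and can therefore be updated by sparse corrections.

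# 1 Introduction

Spectral sparsification [ST11] replaces a graph by a small one with nearly the same Laplacian quadratic form. A reweighted subgraph $H$ of $G$ is a *$(1+\varepsilon)$-spectral sparsifier* if
$$L_G\preceq L_H\preceq(1+\varepsilon)L_G .$$

Random sampling gives sparsifiers with $O(n\log n/\varepsilon^2)$ edges [SS11]. Batson, Spielman and Srivastava [BSS14] obtained $O(n/\varepsilon^2)$ edges, which is optimal [CKST19]. The main theorem of [ALO15] constructs $O(\sqrt q\,n/\varepsilon^2)$ edges in time $\widetilde O(mn^{1+1/q}/\varepsilon^5)$, for even $q\ge2$. Lee and Sun reduced the time to almost linear [LS15] and then to nearly linear [LS17]. It was further improved to $\widetilde O(m/\varepsilon^{3.5})$ by Jambulapati, Reis and Tian [JRT24], and to $\widetilde O(m/\varepsilon^3)$ by Vaughn [Vau26].

All of these algorithms must start over when an edge is deleted. We keep the optimal size and, up to logarithms, the best of these construction times, and allow the graph to change.

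**Theorem 1.** *For any $\varepsilon\in(0,1)$ there is a randomized algorithm that, given an undirected graph with $n$ vertices, $m$ edges and weights in $[1,W]$,*

- *constructs a $(1+\varepsilon)$-spectral sparsifier with $O(n/\varepsilon^2)$ edges in time $\widetilde O((m+n)/\varepsilon^3)$, and*
- *maintains such a sparsifier under $n^{O(1)}$ edge insertions and deletions, in worst-case time $(\varepsilon^{-1}\log(nW))^{O(1)}$ per update.*

*With high probability the guarantees hold at all times, even if each update is chosen by an adversary who sees the entire current state of the algorithm.*

The constant in the size bound is absolute. The sparsifier is stored as one explicit graph, so the time bound also limits the number of its edges that change in an update. To our knowledge, the best previous way to maintain a linear-sized sparsifier was to rerun a static algorithm on a larger dynamic sparsifier, which costs $\Omega(n)$ per update.

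Theorem 1 rests on a structural result. We write $L'\approx_\varepsilon L$ for $(1-\varepsilon)L\preceq L'\preceq(1+\varepsilon)L$.

**Theorem 2.** *Let $\lambda,\varepsilon\in(0,\frac12]$. Suppose $G$ has weighted degrees at most $1$ and $\lambda_2(L_G)\ge\lambda$, and let $H$ be any reweighted subgraph with $L_H\approx_\varepsilon L_G$. If $G'$ is obtained by deleting $k$ edges of $G$, then $G'$ has a reweighted subgraph $H'$ with $L_{H'}\approx_{30\varepsilon}L_{G'}$ that differs from $H$ only on edges incident to $k\cdot(\lambda\varepsilon)^{-O(1)}$ vertices.*

It is essential that the error $30\varepsilon$ does not depend on $\lambda$. The usual analysis on an expander bounds the error additively, and so needs initial accuracy $\lambda\varepsilon$. Expander decompositions only guarantee an inverse-polylogarithmic $\lambda$, so that analysis does not give linear size.

### 1.1 Local Repair

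Let $w$ and $w'$ be the weights of $G$ and $H$. We look for a function $\psi:V\to[0,1]$ that vanishes at the endpoints of deleted edges and equals $1$ at most other vertices. Each surviving edge $e=uv$ then receives the weight
$$w_e+\psi_u\psi_v\,(w'_e-w_e). \tag{1.1}$$
Put $M=(L_H-L_G)/\varepsilon$. The error of (1.1) on a vector $f$ equals $\varepsilon$ times
$$(\psi f)^TM(\psi f)-\sum_u f_u^2\,\psi_u(M\psi)_u .$$
The first term is small when $\psi$ is nearly subharmonic. The second is a diagonal form whose coefficients have both signs, and we must exploit their cancellation.

**Optimization Interpretation.** We express $M\psi$ as the divergence of an electrical flow with potential $\xi$, and push $\psi$ toward zero where this flow has high energy. Lowering $\psi$ changes the flow, so one might fear an endless cascade of repairs. We show that the coupled conditions on $(\psi,\xi)$ form a strongly monotone system. Its solution is the fixed point of a contraction, and $k$ deletions move it noticeably in only about $k$ coordinates.

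**Previous Work.** Abraham et al. [ADK+16] gave the first fully dynamic spectral sparsifier with polylogarithmic update time. Bernstein et al. [BBP+22] handled adaptive adversaries with polylogarithmic approximation, and Meierhans, Probst Gutenberg and Saranurak [MPS25] made that result worst-case. Probst Gutenberg, Yeh and Zöcklein [PYZ26] recently achieved approximation $1+\varepsilon$ against adaptive adversaries. Table 1 compares these results.

| Paper | Edges | Approximation | Time per update | Adaptive? |
|---|---|---|---|---|
| [ALO15], recomputed | $O(\sqrt q\,n)$ | $1+\varepsilon$ | $\widetilde O(mn^{1+1/q})$ | yes |
| [LS17, JRT24, Vau26], recomputed | $O(n)$ | $1+\varepsilon$ | $\widetilde O(m)$ | yes |
| [ADK+16] | $\widetilde O(n)$ | $1+\varepsilon$ | $\widetilde O(1)$ amortized | no |
| [BBP+22] | $\widetilde O(n)$ | $\widetilde O(1)$ | $\widetilde O(1)$ amortized | yes |
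| [MPS25] | $\widetilde O(n)$ | $\widetilde O(1)$ | $\widetilde O(1)$ worst-case | yes |
| [PYZ26] | $\widetilde O(n)$ | $1+\varepsilon$ | $\widetilde O(1)$ amortized | yes |
| **Theorem 1** | $O(n)$ | $1+\varepsilon$ | $\widetilde O(1)$ worst-case | yes |

Table 1: Maintaining a spectral sparsifier, for constant $\varepsilon$.

Several of our ingredients come from elsewhere.

- Bounding a signed potential by writing it as a divergence is the idea behind the form-boundedness criterion of Maz'ya and Verbitsky [MV02].
- The projected iteration for strongly monotone problems is classical [LSt67], and truncating an iteration to keep it local is familiar from local clustering [ACL06].
- Section 4 uses a batch version of the vertex refreshes of [BBP+22, PYZ26].
- Section 5 contracts heavy edges, as in [BK96, ST11].
- Section 6 starts from the known method of processing batches in the background [NSW17, JS21].

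### 1.2 Scope

We have not optimized the exponent in the update time, and it is large. We do not improve the static running time of [Vau26], whose algorithm we call as a subroutine. Our argument is specific to graphs and does not treat general sums of rank-one matrices.

# 2 Preliminaries

Graphs may have parallel edges and always have $n^{O(1)}$ edges. We may assume $1/\varepsilon\le n^{O(1)}$, since otherwise the graph is its own sparsifier. The notation $\widetilde O$ hides powers of $\log(nW)$, and $\mathsf{poly}$ denotes a quantity bounded by $(\varepsilon^{-1}\log(nW))^{O(1)}$. "With high probability" means with probability $1-n^{-c}$ for any desired constant $c$. Real arithmetic and drawing a geometric random variable have unit cost.

For an edge $e=uv$, write $\nabla_ef=f_u-f_v$ and $\psi_e=\psi_u\psi_v$. Products of vectors are coordinatewise. The *energy* of $f$ on a set of edges is $\sum w_e(\nabla_ef)^2$ over that set. To *split* a vertex is to distribute its edges among several copies. A vector on the original graph lifts to the copies with the same energy, so splitting is harmless for sparsification.

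We use the identity
$$(ax-by)^2=ab\,(x-y)^2+(ax^2-by^2)(a-b). \tag{2.1}$$
Let $X$ be the Laplacian of real edge weights $x_e$ of any sign. Summing (2.1) over edges gives the classical ground-state identity
$$(\psi f)^TX(\psi f)=\sum_e x_e\psi_e(\nabla_ef)^2+\sum_u f_u^2\psi_u(X\psi)_u . \tag{2.2}$$

We need two static algorithms.

**Fact 2.1** ([Vau26, Theorem 1]). *Given a positively weighted graph $G$ with $O(n)$ vertices and $m$ edges, one can find in time $\widetilde O((m+n)/\varepsilon^3)$, with high probability, a reweighted subgraph $H$ with $O(n/\varepsilon^2)$ edges and $L_H\approx_\varepsilon L_G$.*

**Fact 2.2** ([SW19, Theorem 1.2] with Cheeger's inequality). *Given $\beta\in(0,1)$ and an unweighted graph with $m$ edges, loops allowed, one can partition its non-isolated vertices in time $\widetilde O(m/\beta)$ so that the following holds with high probability. At most $\beta m$ edges join different parts, and every part $X$ satisfies*
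$$\sum_{e\subseteq X}(\nabla_ef)^2\ \ge\ \Omega\Big(\frac{\beta^2}{\log^6n}\Big)\min_t\sum_{u\in X}\deg(u)(f_u-t)^2\qquad\text{for all }f.$$
*Here $\deg$ is the degree in the whole graph, and a loop counts once.*

Loops and parallel edges reduce to the simple case. Replace loops by pendant edges, subdivide the other edges, and extend $f$ to each new vertex by copying a neighbor in its part. When $m$ is much smaller than $n$, the stated success probability follows by repeating $O(\log n)$ times, checking the edge count, and testing the eigenvalue bound with the Lanczos method.

# 3 Cutoff Functions

In this section we fix $\lambda,\varepsilon\in(0,\frac12]$ and a graph on a set $V$ of $N\ge2$ vertices, each incident to at most $D$ edges. Its weights $w$ have weighted degrees at most $1$, and its Laplacian satisfies $\lambda_2(L)\ge\lambda$. We also fix weights $w'\ge0$ on the same edges, with Laplacian $L'\approx_\varepsilon L$.

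**Definition 3.1.** Let $\psi\in[0,1]^V$ have support $U$, and let $Q(f)$ be the energy of $f$ on the edges with at least one endpoint in $U$. We call $\psi$ a *cutoff* for $S\subseteq V$ if it vanishes on $S$ and, for all $f$,
$$\frac{\lambda}{16}\min_t\sum_u\psi_u(f_u-t)^2\le\sum_ew_e\psi_e(\nabla_ef)^2, \tag{3.1}$$
$$\Big|\sum_e(w'_e-w_e)\psi_e(\nabla_ef)^2\Big|\le30\varepsilon\,Q(f). \tag{3.2}$$

Inequality (3.2) bounds the error of the repair (1.1). Inequality (3.1) will take the place of expander pruning.

**Theorem 3.2.** *There is a deterministic data structure, initialized in linear time with $S=\emptyset$ and $\psi=\mathbf 1$, that maintains a cutoff for $S$ while up to $\ell$ batches of vertices are added to $S$. A batch of $k$ vertices changes $\psi$ at $k\,(\frac{\ell}{\lambda\varepsilon})^{O(1)}$ vertices and takes time $kD\,(\frac{\ell\log N}{\lambda\varepsilon})^{O(1)}$.*

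Theorem 2 follows at once. Take $\ell=1$, let $S$ consist of the endpoints of the deleted edges, and use the weights (1.1). No deleted edge touches $U$, so $Q(f)\le f^TL_{G'}f$, and (3.2) is the required bound.

### 3.1 A Local Certificate

Define
$$\mu=\frac\lambda8,\qquad A=L+\mu I,\qquad M=\frac{L'-L}{\varepsilon},\qquad \Gamma_u(\xi)=\mu\xi_u^2+\sum_{e\ni u}w_e(\nabla_e\xi)^2 .$$
Since $-L\preceq M\preceq L$, we have $|x^TMy|\le\frac12(x^TLx+y^TLy)$ for all $x,y$.

**Lemma 3.3.** *Let $\psi\in[0,1]^V$ and $\xi\in\mathbb R^V$. Suppose that every $u$ in the support $U$ of $\psi$ satisfies*
$$\text{(a)}\ \ (L\psi)_u+\tfrac1{32}\Gamma_u(\xi)\le\mu\big(\psi_u-\tfrac12\big),\qquad\text{(b)}\ \ |(A\xi-M\psi)_u|\le\tfrac\mu2 .$$
*Then (3.1) and (3.2) hold.*

*Proof.* We may assume $U\neq\emptyset$. Both inequalities are unchanged when a constant is added to $f$, so assume that $g=\psi f$ is orthogonal to $\mathbf 1$. Then $\mu\|g\|_2^2\le\frac18g^TLg$. Write $Q=Q(f)$.

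**Bounding the energy of $g$.** By (2.2) and (a),
$$g^TLg\le\sum_ew_e\psi_e(\nabla_ef)^2+\mu\|g\|_2^2-\frac\mu2\sum_u\psi_uf_u^2 .$$
Therefore
$$\frac78g^TLg+\frac\mu2\sum_u\psi_uf_u^2\le\sum_ew_e\psi_e(\nabla_ef)^2\le Q .$$
This proves (3.1), and also
$$g^TLg\le\tfrac87Q,\qquad\mu\|g\|_2^2\le\tfrac17Q. \tag{3.3}$$

**Bounding the flow.** Put $Y=\mu\sum_{u\in U}f_u^2$ and $Z=\sum_{u\in U}f_u^2\Gamma_u(\xi)$. Multiply (a) by $f_u^2$ and sum over $U$. Using $\psi_u-\frac12\le\psi_u^2-\frac14$, and $(L\psi)_u\le0$ for $u\notin U$, we get
$$\frac Y4+\frac Z{32}\le\mu\|g\|_2^2-\sum_{u\in V}f_u^2(L\psi)_u .$$
On an edge $e=uv$ we have $(f_u+f_v)\nabla_e\psi=2\nabla_eg-(\psi_u+\psi_v)\nabla_ef$. Hence
$$-\sum_{u\in V}f_u^2(L\psi)_u=\sum_{e=uv}w_e\Big[(\psi_u+\psi_v)(\nabla_ef)^2-2\nabla_ef\,\nabla_eg\Big]\le2Q+2\sqrt{8/7}\,Q .$$
The last step uses Cauchy–Schwarz, (3.3), and the fact that only edges touching $U$ contribute. Thus $Y/4+Z/32\le4.5\,Q$, so $Y\le18Q$ and $Z\le144Q$.

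**Bounding the error.** By (2.2), the sum in (3.2) equals
$$\varepsilon\big(g^TMg-(fg)^TM\psi\big).$$
We have $|g^TMg|\le\frac87Q$. By (b), we also have $|(fg)^T(M\psi-A\xi)|\le Y/2\le9Q$.

It remains to bound $(fg)^TA\xi$. Write each edge touching $U$ as $e=uv$ with $u\in U$. Summing over these edges,
$$(fg)^TA\xi=\sum_ew_e\Big[(f_u\nabla_e\xi)\nabla_eg+(g_v\nabla_e\xi)\nabla_ef\Big]+\mu\sum_{u\in U}(f_u\xi_u)\,g_u .$$
Now $g_v^2\le f_v^2$, and $g_v=0$ outside $U$. So the weighted squares of the factors in parentheses sum to at most $Z$. Cauchy–Schwarz gives
$$|(fg)^TA\xi|\le\sqrt Z\,\sqrt{g^TLg+Q+\mu\|g\|_2^2}\le12\sqrt{16/7}\,Q\le19Q .$$
Since $\frac87+9+19<30$, inequality (3.2) follows. □

### 3.2 A Monotone System

For $z=(\psi,\xi)$, define $F(z)=(F^\psi,F^\xi)$ by
$$F^\psi_u=(L\psi)_u+\mu(1-\psi_u)+\tfrac1{32}(1+\psi_u)\Gamma_u(\xi),\qquad F^\xi=A\xi-M\psi .$$
Then $F(\mathbf 1,0)=0$, and the hypotheses of Lemma 3.3 follow from
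$$F^\psi_u\le\mu/2\ \text{ whenever }\psi_u>0,\qquad\|F^\xi\|_\infty\le\mu/2 . \tag{3.4}$$

We work in the box $\mathcal B=[0,1]^V\times[-b,b]^V$, where $b=6/(\varepsilon\mu)$. The weighted degrees of $w'$ are at most $2$, so the absolute row sums of $M$ are at most $6/\varepsilon=\mu b$. On $\mathcal B$, all absolute row and column sums of the Jacobian of $F$ are at most some $\Lambda=\Theta(b^2)$. Thus $F$ is $\Lambda$-Lipschitz on $\mathcal B$ in both $\ell_2$ and $\ell_\infty$.

**Lemma 3.4.** *If $z,\tilde z\in\mathcal B$ differ in at most $N/2$ coordinates, then*
$$\langle F(z)-F(\tilde z),z-\tilde z\rangle\ge\frac\mu4\|z-\tilde z\|_2^2 .$$

*Proof.* Write $z-\tilde z=(h,\zeta)$. Apply (2.1) to the numbers $1+\psi_u$, $1+\tilde\psi_u$, $\sqrt{\Gamma_u(\xi)}$ and $\sqrt{\Gamma_u(\tilde\xi)}$. Since $\sqrt{\Gamma_u}$ is a seminorm,
$$\Big[(1+\psi_u)\Gamma_u(\xi)-(1+\tilde\psi_u)\Gamma_u(\tilde\xi)\Big]h_u\ge-4\Big(\sqrt{\Gamma_u(\xi)}-\sqrt{\Gamma_u(\tilde\xi)}\Big)^2\ge-4\Gamma_u(\zeta).$$
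Also $\sum_u\Gamma_u(\zeta)\le2\zeta^TA\zeta$. The inner product in the lemma is therefore at least
$$h^TLh-\mu\|h\|_2^2+\tfrac34\zeta^TA\zeta-\zeta^TMh\ \ge\ \tfrac12h^TLh-\mu\|h\|_2^2+\tfrac14\zeta^TA\zeta .$$
Because $h$ has at most $N/2$ nonzero entries,
$$h^TLh\ge\lambda\big(\|h\|_2^2-(\mathbf 1^Th)^2/N\big)\ge4\mu\|h\|_2^2 .$$
Together with $A\succeq\mu I$, this proves the lemma. □

Let $\Pi_S$ be the coordinatewise projection onto $\{z\in\mathcal B:\psi=0\text{ on }S\}$, and write $\bar z=\Pi_\emptyset z$. For $z\in\mathbb R^{2N}$, set
$$\Phi_S(z)=\Pi_S\big(\bar z-\tau F(\bar z)\big),\qquad\tau=\frac{\mu}{4\Lambda^2},\qquad\gamma=\frac{\mu^2}{32\Lambda^2}.$$
Projections are nonexpansive, and $1-\tau\mu/2+\tau^2\Lambda^2=1-2\gamma$. Expanding the square and using Lemma 3.4 gives
$$\|\Phi_S(z)-\Phi_S(\tilde z)\|_2\le(1-\gamma)\|z-\tilde z\|_2 \tag{3.5}$$
whenever $z$ and $\tilde z$ differ in at most $N/2$ coordinates.

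### 3.3 Proof of Theorem 3.2

Define $\eta$ by $\eta(1/\tau+3\Lambda)=\mu/2$, and put $\delta=\eta/\ell$. We maintain a vector $z$, initially $(\mathbf 1,0)$, such that after $j$ batches
$$\|\Phi_S(z)-z\|_\infty\le j\delta\le\eta. \tag{3.6}$$

**Reading off the cutoff.** Let $\hat z=(\psi,\xi)$ be $\bar z$ with every $\psi$-coordinate of value at most $\eta$ replaced by $0$. We claim that $\psi$ is a cutoff for $S$.

Put $z^*=(\psi^*,\xi^*)=\Phi_S(z)$, so that $\|z^*-\bar z\|_\infty\le\eta$. Suppose a coordinate $z^*_i$ lies above the lower end of its interval. Then $z^*_i\le\bar z_i-\tau F_i(\bar z)$, and so
$$F_i(z^*)\le\eta':=\eta(1/\tau+\Lambda).$$
Likewise $F_i(z^*)\ge-\eta'$ if $z_i^*$ lies below the upper end. If $\xi^*_u=b$, then $(L\xi^*)_u\ge0$ and $|(M\psi^*)_u|\le\mu b$, so $F^\xi_u(z^*)\ge0$. The case $\xi_u^*=-b$ is symmetric. Hence $\|F^\xi(z^*)\|_\infty\le\eta'$, and $F_u^\psi(z^*)\le\eta'$ whenever $\psi_u^*>0$.

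If $\psi_u>0$, then $\psi^*_u>0$, and in particular $u\notin S$. Since $\|\hat z-z^*\|_\infty\le2\eta$, the point $\hat z$ satisfies (3.4). Lemma 3.3 proves the claim.

**Processing a batch.** Suppose $S$ grows to $S'$ by $k\ge1$ vertices, and put $\kappa=4k/(\gamma\delta)^2$. If $\kappa>N/4$, we set $\psi=0$ permanently. This is a cutoff for every set, and fewer than $4\kappa$ values change.

Otherwise, let $\mathrm{sh}$ move each coordinate of a vector toward zero by $\delta/2$, stopping at zero. This map is nonexpansive. Starting from $y_0=0$, compute
$$v_i=\Phi_{S'}(z+y_i)-\Phi_S(z),\qquad y_{i+1}=\mathrm{sh}(v_i).$$
We claim that $\|y_i\|_2\le\sqrt k/\gamma$ and that $y_i$ has at most $\kappa$ nonzero entries. Indeed $\|\Phi_{S'}(z)-\Phi_S(z)\|_2\le\sqrt k$, so the claim for $y_i$ and (3.5) give
$$\|v_i\|_2\le(1-\gamma)\|y_i\|_2+\sqrt k\le\sqrt k/\gamma .$$
At most $\kappa$ entries of such a vector exceed $\delta/2$ in absolute value, which proves the claim for $y_{i+1}$.

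Any two iterates thus differ in at most $N/2$ coordinates. By (3.5), $\|y_{i+1}-y_i\|_2\le(1-\gamma)^i\sqrt k$, and this is at most $\delta/2$ for $i=\lceil\gamma^{-1}\ln(2\sqrt k/\delta)\rceil$. For this $i$, replace $z$ by $z+y_i$. The new residual is
$$\Phi_{S'}(z+y_i)-(z+y_i)=(v_i-y_{i+1})+(y_{i+1}-y_i)+(\Phi_S(z)-z),$$
so (3.6) is preserved. The cutoff changes at no more than $\kappa$ vertices.

**Running time.** We store $L\bar\psi$, $M\bar\psi$, $A\bar\xi$ and $\Gamma(\bar\xi)$. Changing one coordinate of $z$ affects $O(D)$ entries of these vectors and of $\Phi_{S'}$, each computable in constant time. Every iteration therefore takes $O(\kappa D)$ arithmetic and dictionary operations. □

# 4 Warm-Up: Nearly-Linear-Sized Sparsification in Batches

From now on, $\varepsilon\le1/100$ and $\ell=O(\log n)$. A *batch structure* maintains a reweighted subgraph, called its output, through at most $\ell$ batches of insertions and deletions. It must process every batch of $k$ updates, and list the resulting changes to its output, in time $k\cdot\mathsf{poly}$. A batch may depend on all earlier random choices. We first reduce the number of edges to $\widetilde O(n/\varepsilon^2)$.

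**Theorem 4.1.** *There is a batch structure with initialization time $\widetilde O(m+n)$ whose output $H$, with high probability, always has $\widetilde O(n/\varepsilon^2)$ edges, has weights in $[1,Wn^{O(1)}]$, and satisfies $L_H\approx_\varepsilon L_G$.*

The proof uses an additive guarantee, which is established in Appendix A.

**Lemma 4.2.** *Let $\eta\in(0,\frac12)$, and let $X$ have $O(n)$ vertices, at most $\Delta$ edges at each vertex, and weights at most $1/\Delta$. After nearly-linear initialization, one can maintain through $\ell$ batches of deletions, with high probability, a reweighted subgraph $H_X$ with $\|L_{H_X}-L_X\|\le\eta$ and $\widetilde O(\eta^{-2})$ edges at each vertex. A batch of $k$ deletions takes time $\widetilde O(k/\eta^2)$. Every retained edge is scaled by a factor in $[1,\Delta]$.*

*Proof of Theorem 4.1.* **Adding a set of edges.** Group the edges into classes whose weights agree within a factor of $2$. While a class has $m'>n$ edges left, do the following.

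1. Put $\Delta=\lceil m'/n\rceil$. Split each vertex into copies of degree $\Delta$, padding its last copy with loops. This gives at most $3n$ vertices and $3m'$ edges.
2. Apply Fact 2.2 with $\beta=1/6$, and discard the loops. Each part with at least two vertices becomes a *piece*.
3. Continue with the edges between parts, of which there are at most $m'/2$.

The last edges of the class, at most $n$ of them, go directly to the output. The procedure takes nearly-linear time, and we initialize by applying it to all of $G$.

Within a piece $X$, rescale the weights to lie in $[\frac1{2\Delta},\frac1\Delta]$. The weighted degrees are then at most $1$, and $\lambda_2\ge\lambda$ for a fixed $\lambda=\Omega(\log^{-6}n)$. Let $E_X$ be the original edge set of $X$. The piece *owns* a subset of $E_X$, initially all of it. We run two structures on the piece:

- Lemma 4.2 on the owned edges, with $\eta=\frac{\varepsilon\lambda}{64(\ell+1)}$. Its graph $H_X$, scaled back, belongs to the output.
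- Theorem 3.2 on the fixed graph $E_X$, with $w'=w$.

**Processing a batch.** Put $\alpha=\lambda/(64\ell)$. In each affected piece, add to $S$ every vertex that loses more than $\alpha\Delta$ edges of $E_X$ to deletions in this batch, and update $\psi$. Then *release* every surviving owned edge that has an endpoint with $\psi_u<\frac12$. Pass the deleted and released owned edges to Lemma 4.2 as one batch. Deleted edges that were output directly are simply removed. Finally, apply the adding procedure once to all inserted and released edges.

Every current edge is either output directly or owned by exactly one piece. Every edge lies in at most $\ell+1$ of the sets $E_X$.

**Time and size.** If $k_X$ edges of $E_X$ are deleted, at most $2k_X/(\alpha\Delta)$ vertices join $S$. By Theorem 3.2 with $D=\Delta$, both the time and the number of released edges are $k_X\cdot\mathsf{poly}$. Moreover $\sum_Xk_X\le(\ell+1)k$. The $\ell+1$ calls to the adding procedure create $\widetilde O(n)$ piece vertices and directly output edges, which gives the size bound.

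**Accuracy.** Fix $f$ and a piece $X$. Let $t$ minimize $\sum_u\psi_u(f_u-t)^2$, and call the minimum $\nu$. A vertex with $\psi_u>0$ is outside $S$, so its deleted edges have total weight at most $\ell\alpha$. Deleted edges therefore contribute at most $2\ell\alpha\nu=\lambda\nu/32$ to the right side of (3.1). It follows that the energy $\mathcal E_X$ of $f$ on the undeleted edges of $E_X$ is at least $\lambda\nu/32$.

Both endpoints of an owned edge have $\psi\ge\frac12$. The error of $H_X$ on $f$ is thus at most
$$\eta\sum_{u:\,\psi_u\ge1/2}(f_u-t)^2\le2\eta\nu\le\frac{\varepsilon}{\ell+1}\,\mathcal E_X .$$
Undoing the scaling and summing over pieces bounds the total error by $\varepsilon f^TL_Gf$. □

# 5 Linear-Sized Sparsification in Batches

We now remove the logarithmic factors from the size. Here we use (3.2), and we must keep the total number of piece vertices linear in $n$.

**Theorem 5.1.** *Suppose $G$ initially has $m\le dn/2$ edges, for an integer $d$ with $2\le d\le\mathsf{poly}$. There is a batch structure with initialization time $\widetilde O((m+n)(d+\varepsilon^{-3}))$ whose output $H$, with high probability, initially has $O(n/\varepsilon^2)$ edges and always satisfies $L_H\approx_{40\varepsilon}L_G$.*

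*Proof.* An inserted edge stays in the output with its own weight until it is deleted. We may therefore consider deletions only. Split vertices so that there are at most $2n$ of them, each of degree at most $d$. Set
$$s=1+\lfloor\log_2W\rfloor,\qquad\sigma=ds,\qquad D=d\sigma,\qquad K=\lceil8D\sigma/\varepsilon^2\rceil .$$
For $0\le i<s$, let $E_i$ contain the edges with $K^i\le w_e<K^{i+1}$.

**Clusters.** For each level $i$, take a rooted spanning tree of each component formed by the edges $E_{\ge i+2}$. Repeatedly cut off a minimal rooted subtree with at least $s$ vertices, and keep any remainder as one last tree. The resulting trees are the *clusters* of level $i$. Each has at most $\sigma$ vertices and is incident to at most $D$ edges.

An edge of $E_i$ is *internal* if its endpoints lie in the same level-$i$ cluster. The other edges of $E_i$ form a graph whose vertices are the level-$i$ clusters. Let $J$ be the disjoint union of these graphs over all $i$, without isolated vertices.

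We claim that $J$ has at most $12n$ vertices. A component with $p\ge s$ vertices yields at most $2p/s$ clusters, so such components contribute at most $4n$ over all levels. A smaller component is a single cluster. If it is not isolated at level $i$, then $E_{\ge i}$ joins it to another component of $E_{\ge i+2}$. Writing $c_i$ for the number of components of $E_{\ge i}$, there are at most $2(c_{i+2}-c_i)$ such clusters. These bounds telescope to at most $8n$.

**Pieces.** Apply Fact 2.2 to $J$, ignoring weights, with $\beta=1/d$. At most $n$ edges cross between parts. The parts with at least two vertices are the pieces. Dividing the weights of a level-$i$ piece by $DK^{i+1}$ gives weighted degrees at most $1$ and $\lambda_2\ge1/\mathsf{poly}$.

Apply Fact 2.1 to the disjoint union of the pieces. This gives weights $w'$ supported on $O(n/\varepsilon^2)$ edges, with $L'\approx_\varepsilon L$ on every piece. Start Theorem 3.2 on each piece. Inequality (3.2) is invariant under scaling, so below we use the unscaled weights.

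**Processing a batch.** A cluster is *intact* until one of its tree edges is deleted. An edge of a piece is *live* while it is undeleted and both of its end clusters are intact. When it ceases to be live, we add both end clusters to $S$. An undeleted edge $e$ receives the following output weight:

- $0$, if $e$ is internal to an intact cluster;
- $w_e+\psi_e(w'_e-w_e)$, if $e$ belongs to a piece;
- $w_e$, otherwise.

These weights are nonnegative, and initially $O(n/\varepsilon^2)$ of them are nonzero. One deletion damages at most $s$ clusters, and so changes the status of at most $1+sD$ edges. Theorem 3.2 now gives the time bound.

**Bounding the contraction error.** Fix $f$, and let $\mathcal E$ be its energy in the current graph. For a cluster $C$, let $\bar f_C$ be the value of $f$ at its root, and let $o_C=\max_Cf-\min_Cf$. If $C$ is intact, then $o_C^2$ is at most $\sigma$ times the sum of $(\nabla_ef)^2$ over its tree edges. A tree edge at level $i$ has weight at least $K^{i+2}$. Hence
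$$\sum_iK^{i+1}\sum_{\substack{C\text{ intact}\\ \text{at level }i}}o_C^2\ \le\ \sigma\sum_{e\text{ undeleted}}(\nabla_ef)^2\sum_{i:\,K^{i+2}\le w_e}K^{i+1}\ \le\ \frac{2\sigma}K\,\mathcal E\ \le\ \frac{\varepsilon^2}{4D}\,\mathcal E. \tag{5.1}$$
In particular, the omitted internal edges have energy at most $\varepsilon^2\mathcal E$.

A live edge $e$ between $C$ and $C'$ satisfies $|\nabla_ef-\nabla_e\bar f|\le o_C+o_{C'}$. Within its piece, a level-$i$ cluster has weighted degree at most $2DK^{i+1}$ under both $w$ and $w'$. So (5.1) gives
$$\sum_{e\text{ live}}x_e(\nabla_ef-\nabla_e\bar f)^2\le\varepsilon^2\mathcal E\qquad\text{for }x\in\{w,w'\}. \tag{5.2}$$

**Bounding the total error.** By (5.2) and the triangle inequality, $\bar f$ has energy at most $(1+\varepsilon)^2\mathcal E$ on the live edges. Every edge of a piece that touches the support of $\psi$ is live. Summing (3.2) over pieces therefore yields
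$$\Big|\sum_{e\text{ live}}(w'_e-w_e)\psi_e(\nabla_e\bar f)^2\Big|\le30\varepsilon(1+\varepsilon)^2\mathcal E\le31\varepsilon\,\mathcal E .$$
It follows that $\sum_{e\text{ live}}x_e\psi_e(\nabla_e\bar f)^2\le1.4\,\mathcal E$ for both $x=w$ and $x=w'$. By (5.2), replacing $\bar f$ by $f$ changes each of these two sums by at most $(2\sqrt{1.4}\,\varepsilon+\varepsilon^2)\mathcal E\le3\varepsilon\mathcal E$. Including the omitted internal edges,
$$|f^T(L_H-L_G)f|\le(31\varepsilon+6\varepsilon+\varepsilon^2)\,\mathcal E\le40\varepsilon\,\mathcal E.\qquad\square$$

# 6 Efficient Implementation in the Worst Case

We now prove Theorem 1. Let $T\ge n$ be a power of two that exceeds the number of updates, with $T=n^{O(1)}$, and put $\ell=\log_2(2T)$. Let $G_t$ be the graph after $t$ updates, with $G_t=G_0$ for $t<0$.

Feed the output of Theorem 4.1 into Theorem 5.1, with $d=\widetilde O(\varepsilon^{-2})$ and weight bound $Wn^{O(1)}$. A change of weight is treated as a deletion followed by an insertion. We call the contents of the two structures a *state*. The initial state takes time $\widetilde O((m+n)/\varepsilon^3)$ to build. For some $P=\mathsf{poly}$, states support two operations.

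- `Update` processes a batch of $k$ updates in time $kP$, and changes at most $kP$ output weights.
- `Reset` reinitializes the second structure in time $nP$. Afterwards the output has $O(n/\varepsilon^2)$ edges.

If the history of a state contains at most $\ell$ calls to `Update`, its output has error at most $42\varepsilon$. We store memory in a balanced search tree with path copying [DSST89], so that an operation creates a new state and leaves the old one usable. The logarithmic overhead is included in $P$.

Let $R$ be the least odd integer with $R\ge\ell/\varepsilon$. Let $B$ be the largest power of two with $B\le\max\{1,n/(RP)\}$. Then $n\le B\cdot\mathsf{poly}$.

**Scheduling the batches.** Halve the time interval $[-T,T)$ repeatedly, down to intervals of length $B$, which we call *blocks*. To an interval $I=[a,a+|I|)$ we attach a state representing the graph at time
$$t(I)=a-2|I|+2 .$$
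If $t(I)\le0$, this is the initial state. Otherwise we obtain it from the state of the parent interval by one `Update`, followed by `Reset` if $I$ is a block. The work is spread evenly over the $|I|$ steps $t(I),\dots,a-|I|+1$. The parent's state is complete by step $a-2|I|+1<t(I)$, so it is available in time.

Below the blocks we use $R$ separate *tracks*. Track $r\in\{0,\dots,R-1\}$ shifts every block later by $o_r=\lfloor rB/R\rfloor$, keeping the state of the unshifted block. It then halves the shifted blocks down to single steps, and computes the states of these shorter intervals by the same rule.

The batch for an interval $I$ has at most $5|I|$ updates, and every history contains at most $\ell$ batches. In each step, at most one computation is in progress for each length and track. The work per step is therefore $\mathsf{poly}$.

In step $t$, track $r$ finishes the state of the interval $[t,t+1)$, which represents $G_t$. Call its output $H_t^r$. At any one time the tracks descend from at most two blocks. Hence the union of the graphs $H^r_t$ has at most
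$$O(n/\varepsilon^2)+5RP(B-1)=O(n/\varepsilon^2) \tag{6.1}$$
edges.

**Making the output change slowly.** The graphs $H^r_{t-1}$ and $H^r_t$ may differ in many edges. We hide those edges shortly before they change, and restore them shortly afterwards.

For an interval $I$ of track $r$ with $|I|<B$, let $Y_I$ list the output edges changed by its `Update`. For a shifted block, let $Y_I$ list all of its output edges. In both cases $|Y_I|\le|I|\cdot\mathsf{poly}$. An edge can have different weights in $H^r_{t-1}$ and $H^r_t$ only if it lies in $Y_I$ for some $I=[a,a')$ with $t\in\{a,a'\}$.

If $|I|\ge4R$, divide $Y_I$ evenly into $q=\lfloor|I|/(4R)\rfloor$ groups, each of size $\mathsf{poly}$. For each endpoint $x\in\{a,a'\}$, hide group $i\in\{1,\dots,q\}$ in track $r$ during the steps $x-i\le t<x+i$. This is possible because $Y_I$ is known by step $a-|I|+1<a-q$.

Let $\widehat H^r_t$ be $H^r_t$ without its hidden edges. We maintain
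$$\widehat H_t=\frac1R\sum_{r=0}^{R-1}\widehat H^r_t .$$
For $|I|\ge4R$, all of $Y_I$ is hidden in steps $x-1$ and $x$. So an edge of $\widehat H^r_t$ can change in step $t$ for only two reasons:

- it lies in a group whose hiding begins or ends in that step;
- it lies in $Y_I$ for an interval with endpoint $t$ and $|I|<4R$.

There are $\mathsf{poly}$ such edges. We keep, for each edge and track, a count of the groups that currently hide it. The graph $\widehat H_t$ can then be updated explicitly in time $\mathsf{poly}$. Building $\widehat H_0$ takes time $\widetilde O(R(m+n))$, and (6.1) bounds the size of $\widehat H_t$.

**Few tracks hide edges at once.** Fix $t$ and a length $2^j\in[4R,B]$. Intervals of this length hide an edge in track $r$ only if $t-o_r$ is within $2^j/(4R)$ of a multiple of $2^j$. In that case, the distance from $(t-rB/R)/2^j$ to the nearest integer is less than
$$\frac1{4R}+2^{-j}\le\frac1{2R}.$$
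Since $B/2^j$ is coprime to $R$, these $R$ numbers are equally spaced modulo $1$. Thus at most one track qualifies for each length, and at most $\ell\le\varepsilon R$ tracks hide anything at time $t$. Hiding edges only decreases a Laplacian, so
$$(1-\varepsilon)(1-42\varepsilon)L_{G_t}\preceq L_{\widehat H_t}\preceq(1+42\varepsilon)L_{G_t}.$$
We output $\widehat H_t/(1-43\varepsilon)$. Running the algorithm with $\varepsilon/200$ in place of $\varepsilon$ gives a $(1+\varepsilon)$-spectral sparsifier.

**Adaptivity.** Every operation draws fresh randomness, and does so only after its input state and its batch are fixed. Its success is an event about that input and those random choices alone. The failure bound therefore holds conditionally on everything the adversary has seen when the operation starts. A union bound over the $n^{O(1)}$ operations completes the proof of Theorem 1. □

# Appendix

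## A Missing Proof in Section 4

*Proof of Lemma 4.2.* As in [PYZ26], we control the adjacency error and the degree error separately. Let $X$ have $N$ vertices, and put
$$\rho=1+\ell(1+\lceil\log_2N\rceil),\qquad\theta=\frac{\eta}{5\rho^2},\qquad p=\min\Big\{1,\frac{C\log n}{\theta^2\Delta}\Big\},$$
where $C$ is a large constant.

To *refresh* a vertex set $Z$, remove from $H_X$ all edges touching $Z$. Then include each current edge touching $Z$ independently with probability $p$ and weight $w_e/p$. We initialize by refreshing all vertices.

For a batch, delete its edges and refresh the set of their endpoints. After refreshing $Z$, let $Z'$ contain the vertices outside $Z$ whose weighted degree in $H_X$ has just changed by more than $3\rho\theta$. Refresh $Z'$ next, and continue until this set is empty.

Let $\Xi$ be the weighted adjacency matrix of $H_X$ minus that of $X$. We count the deletions as part of the first refresh of their batch. A refresh replaces $\Xi$ by $\Pi\,\Xi\,\Pi+\Xi_0$, where $\Pi$ zeroes the coordinates in $Z$ and $\Xi_0$ is the error of the new sample.

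Given the past, $\Xi_0$ is a sum of independent mean-zero matrices. Their norms and their total matrix variance are at most $1/(p\Delta)$. By the scalar and matrix Bernstein inequalities [Tro12], with high probability $\|\Xi_0\|\le\theta$ and $\|\Xi_0\mathbf 1\|_\infty\le\theta$, and each vertex receives at most $2p\Delta$ new edges. These statements are trivial if $p=1$. In particular, $\|\Xi\|\le\rho\theta$ throughout the first $\rho$ refreshes.

If $u\notin Z$, its degree in $X$ is unchanged, and its degree in $H_X$ changes by $(\Xi_0\mathbf 1-\Xi\mathbf 1_Z)_u$. So every $u\in Z'$ has $|(\Xi\mathbf 1_Z)_u|>2\rho\theta$. Since $\|\Xi\mathbf 1_Z\|_2^2\le\rho^2\theta^2|Z|$, we obtain $|Z'|\le|Z|/4$. Consequently there are at most $\rho$ refreshes in total, and a batch of $k$ deletions refreshes $O(k)$ vertices.

Consider any vertex at the end of a batch. Its degree error was at most $\theta$ after its last refresh. Every later refresh changed this error by at most $3\rho\theta$, since otherwise the vertex would have been refreshed again. Therefore
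$$\|L_{H_X}-L_X\|\le(\theta+3\rho^2\theta)+\rho\theta\le\eta .$$

Each vertex has at most $2\rho p\Delta=\widetilde O(\eta^{-2})$ edges in $H_X$. To sample, store the adjacency lists in order-statistics trees and skip through them by geometric jumps. An edge with both endpoints in $Z$ is accepted only from its smaller endpoint. With high probability this takes time $\widetilde O(\eta^{-2})$ per refreshed vertex. □
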